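# Typical Trajectories of the Gradient Flow and of Lift and Projection for the Schur–Horn Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu proposed a gradient flow and a lift and projection iteration for computing a Hermitian matrix with given diagonal entries and eigenvalues. We determine their behavior from almost every starting point. For the flow, and for the iteration with any damping, all feasible data are covered. For the undamped iteration we assume that the eigenvalues are distinct, or that the diagonal is generic in an explicit sense, or that the data are those of an equal-norm tight frame. In each of these cases almost every trajectory converges to a solution with as few irreducible blocks as the data allow. For a nonscalar spectrum, the convergence is exponential if and only if the majorization is strict. Otherwise the error has exact order $t^{-1/2}$, and $t$ times the residual tends to an explicit matrix that does not depend on the starting point.

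**Key words.** Schur–Horn theorem, inverse eigenvalue problem, lift and projection, gradient flow, rate of convergence.

**AMS subject classifications.** 65F18, 37N30.

## 1. Introduction.

Let $a_1\le\dots\le a_n$ and $\lambda_1\le\dots\le\lambda_n$. By the Schur–Horn theorem [8], these numbers are the diagonal entries and the eigenvalues of some Hermitian matrix exactly when

$$\sum_{i=1}^k a_i\ge\sum_{i=1}^k\lambda_i\quad(1\le k\le n),\quad\text{with equality for }k=n. \tag{1}$$

We assume (1) and $\lambda_1<\lambda_n$ throughout. Matrices may be all real or all complex, and carry the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. Let $\mathcal M$ and $\mathcal T$ be the sets of Hermitian matrices with spectrum $\lambda$ and with diagonal $a$, respectively. A *solution* is a point of $\mathcal M\cap\mathcal T$. Put

$$\Lambda=\operatorname{diag}(\lambda),\qquad \alpha(X)=\operatorname{diag}(X)-\operatorname{diag}(a),\qquad f(X)=\tfrac12\|\alpha(X)\|^2 .$$

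Chu [4] gave two methods for reaching a solution from $X_0\in\mathcal M$. One is the flow

$$\dot X=[X,[\alpha(X),X]]. \tag{2}$$

The other, lift and projection, is the case $\omega=1$ of

$$T_k=T(X_k):=X_k-\omega\,\alpha(X_k),\qquad X_{k+1}=\text{a point of }\mathcal M\text{ nearest to }T_k. \tag{3}$$

We also allow damping, that is, $0<\omega<1$.

The main theorem of [4], Theorem 3.4, says that for distinct eigenvalues every equilibrium of (2) other than a solution has an unstable direction. It gives no rate. For (3), Chu proves descent, warns that the limit need not be a solution, and expects a linear rate.

Finite constructions of solutions are now available [5], and more is known about methods such as (2) and (3). In the complex case $f$ is a multiple of the squared norm of a moment map. Convergence of its gradient flow to the minimum from a generic point therefore belongs to the theory of Kirwan and Duistermaat [9, 11], and the Łojasiewicz exponent $3/4$ for torus actions goes back to Neeman [14]. Alternating projection was applied to tight frames by Tropp, Dhillon, Heath and Strohmer [15]. General results on such iterations give quantitative descent [3], convergence to a critical point [2, 16], and linear convergence near a transversal intersection [12].

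These results leave two questions. Does (3) find a solution from a random start? How fast do the methods converge, given that $\mathcal M$ and $\mathcal T$ may meet nontransversally even when the inequalities (1) are strict for $k<n$?

For the iteration we assume one of the following.

- **(H0)** $0<\omega<1$.
- **(H1)** $\omega=1$ and the $\lambda_i$ are distinct, as in [4].
- **(H2)** $\omega=1$ and $\sum_{i\in S}a_i\ne\sum_{i\in S'}a_i$ whenever $S\neq S'$ and $|S|=|S'|$.
- **(H3)** $\omega=1$, the $\lambda_i$ take two values, and $a$ is constant.

For any $\lambda$, condition (H2) holds for almost every $a$ satisfying (1). Condition (H3) covers the Gram matrices of equal-norm tight frames.

The *blocks* of a Hermitian matrix $X$ are the connected components of the graph that joins $i$ and $j$ when $x_{ij}\ne0$. A diagonal matrix commutes with $X$ exactly when it is constant on each block.

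Cut $\{1,\dots,n\}$ after every $k$ at which (1) is an equality, and call the resulting intervals $J_1,\dots,J_m$. Thus $m=1$ means strict majorization. Put $\theta(0)=0$ and, for $g>0$,

$$\theta(g)=\frac1{2g}\ \text{ for (2)},\qquad \theta(g)=\frac g{2\omega}\ \text{ for (3)}.$$

Let $\hat b$ be the diagonal matrix of trace zero that has a constant value $\hat b_r$ on each $J_r$, with

$$\hat b_r-\hat b_{r+1}=d_r:=\max_{i\in J_r,\ j\in J_{r+1}}\theta(\lambda_j-\lambda_i). \tag{4}$$

**THEOREM 1.1.** *Consider the flow (2), or the iteration (3) under one of (H0)–(H3). For almost every $X_0\in\mathcal M$ the trajectory $X_t$, with $t$ real or integer, is uniquely determined and has the following properties.*

1. *It converges to a solution $X_\infty$ whose blocks are exactly $J_1,\dots,J_m$.*
2. *If $m=1$, then $\|X_t-X_\infty\|=O(e^{-ct})$ for some $c>0$.*
3. *If $m>1$, then $t\,\alpha(X_t)\to\hat b\neq0$, and $\|X_t-X_\infty\|$ lies between two positive multiples of $t^{-1/2}$ for large $t$.*

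*The constants may depend on $X_0$.*

To our knowledge, the convergence of (3) to a solution from almost every start is new. So are the description of the limit and the dichotomy of rates for both methods in this generality. The bare convergence of the flow (Theorem 4.1) and the preliminary results up to Lemma 3.1 are of a known kind, and are proved here for completeness.

Our plan for avoiding unstable points is that of Lee et al. [10] and of Muşat and Boumal [13]: find a local null set and pull it back. Its usual hypotheses are not available for (3). The lift can be multivalued at a limit point, and under (H1) with constant $a$ the iteration map is singular everywhere. Section 3 deals with this.

The nontransversal solutions are global minimizers, and those that are avoided become unstable only after a rescaling, carried out in Section 5. A blow-up is used for degenerate saddles in [1]. The minimum-norm problem that identifies $\hat b$ is a version, with variable edge lengths, of the weight grading of Haiden, Katzarkov, Kontsevich and Pandit [6]. Their asymptotic theory concerns flows within one orbit of a complex group, a structure that we do not use. Section 6 gives examples.

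## 2. Stationary Points.

The tangent vectors to $\mathcal M$ at $X$ are the matrices $[K,X]$ with $K^*=-K$. The derivative of $f$ along such a vector is $\langle[\alpha,X],K\rangle$. Hence $\|[\alpha,X]\|$ is comparable to the norm of the gradient, and $X$ is stationary exactly when $[\alpha,X]=0$.

At a stationary point choose an orthonormal basis with $Xu_i=\lambda_iu_i$ and $\alpha u_i=e_iu_i$, and write $\xi_{ij}=u_i^*\xi u_j$. A Hermitian $\xi$ is tangent exactly when $\xi_{ij}=0$ whenever $\lambda_i=\lambda_j$. On the tangent space define

$$(N\xi)_{ij}=\frac{e_i-e_j}{\lambda_i-\lambda_j}\,\xi_{ij},\qquad L\xi=\text{the tangential part of }\operatorname{diag}(\xi).$$

Both operators are self-adjoint, $0\le L\le I$, and the Hessian of $f$ is $L-N$. If $e_i\ne e_j$, then $u_i$ and $u_j$ have disjoint supports. So every matrix in the range of $N$ has zero diagonal, and $LN=NL=0$. Let $\mathcal E^u$ be the sum of the positive eigenspaces of $N$, and let $\mathcal E^c$ be its orthogonal complement.

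**THEOREM 2.1.** *At a stationary point with $\alpha\ne0$ we have $\mathcal E^u\ne0$. In particular, every minimizer of $f$ is a solution.*

*Proof.* If $\mathcal E^u=0$, we may reorder the $u_i$ within the eigenspaces of $X$ so that $e_1\ge\dots\ge e_n$. Summation by parts with (1), followed by the rearrangement inequality, gives

$$\langle\alpha,X\rangle=\sum e_i\lambda_i\le\sum e_ia_i\le\langle\alpha,\operatorname{diag}(a)\rangle .$$

Thus $\|\alpha\|^2\le0$. □

**LEMMA 2.2.** *There is $c>0$ such that $\|[\alpha(X),X]\|^2\ge c\,f(X)^{3/2}$ whenever $f(X)$ is sufficiently small.*

*Proof.* Let $h$ be the largest gap between consecutive values of the diagonal entries $\alpha_i$. Let $S$ be the set of indices above this gap, and put $\kappa=\sum_{i\in S,j\notin S}|x_{ij}|^2$. Since $\operatorname{tr}\alpha=0$,

$$h\ge\frac{\|\alpha\|}{n^{3/2}},\qquad \sum_{i\in S}\alpha_i=\frac1n\sum_{i\in S,\,j\notin S}(\alpha_i-\alpha_j)\ge\frac hn,\qquad \|[\alpha,X]\|^2\ge h^2\kappa .$$

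It therefore suffices to show that $\sum_{i\in S}\alpha_i=O(\kappa)$.

Each spectral projection $Q$ of $X$ is a fixed polynomial in $X$. Its submatrices thus satisfy $\operatorname{tr}(Q_{SS}-Q_{SS}^2)=\|Q_{SS^c}\|^2=O(\kappa)$. The eigenvalues of $Q_{SS}$ lie in $[0,1]$, so they are within $O(\kappa)$ of $\{0,1\}$.

Consequently $\sum_{S}a_i+\sum_S\alpha_i=\operatorname{tr}X_{SS}$ is within $O(\kappa)$ of a finite set determined by $\lambda$. When $\alpha$ is small, its distance from that set is at least $\sum_S\alpha_i$, whether or not $\sum_Sa_i$ belongs to the set. □

## 3. Lift and Projection.

A *lift* of $T$ is a nearest point of $\mathcal M$. It maximizes $\langle T,\cdot\rangle$, and so commutes with $T$. By rearrangement, the lifts are the matrices $\sum\lambda_iu_iu_i^*$, where $T=\sum\tau_iu_iu_i^*$ is a spectral decomposition with $\tau_1\le\dots\le\tau_n$.

Call $T$ *regular* if $\tau_i<\tau_{i+1}$ whenever $\lambda_i<\lambda_{i+1}$. On regular matrices the lift $P(T)$ is unique and analytic. We write $\Phi(X)=P(T(X))$.

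A *fixed point* is an $X$ that is a lift of $T(X)$. Fixed points are stationary and form a compact set. At a fixed point $\tau_i=\lambda_i-\omega e_i$, so $I-\omega N\ge0$, and $I-\omega N$ is invertible if $T(X)$ is regular. Consecutive iterates $X,X'$ satisfy the polynomial equation $[X',T(X)]=0$. Its linearization at a fixed point, regular or not, gives

$$(I-\omega N)\xi'=(I-\omega L)\xi. \tag{5}$$

**LEMMA 3.1.** *For every sequence (3), $T_k$ converges to some $T_\infty$. Every accumulation point $X$ of $X_k$ is a fixed point with $T(X)=T_\infty$. If $f(X_k)\to0$, then $X_k$ converges to a solution with error $O(k^{-1/2})$.*

*Proof.* Let $\Omega\xi=\xi-\omega\operatorname{diag}(\xi)$, so that $0\le\Omega\le I$. Since $\|X\|$ is constant on $\mathcal M$, the function $-\omega f(X)$ differs by a constant from $\frac12\langle X,\Omega X\rangle+\omega\langle\operatorname{diag}(a),X\rangle$. Put $f_k=f(X_k)$, $\Delta_k=X_{k+1}-X_k$ and $s_k=\|T_{k+1}-T_k\|=\|\Omega\Delta_k\|$. Then

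$$\omega(f_k-f_{k+1})=\langle T_k,\Delta_k\rangle+\tfrac12\langle\Delta_k,\Omega\Delta_k\rangle\ge\tfrac12s_k^2, \tag{6}$$

$$\omega\|[\alpha(X_{k+1}),X_{k+1}]\|=\|[T_k-T_{k+1},X_{k+1}]\|\le Cs_k. \tag{7}$$

We now argue as in [2]. Let $f_k\downarrow f_\infty$. If $f_k=f_\infty$ for some $k$, then $T_k$ is eventually constant. Otherwise we use Łojasiewicz's inequality on the compact analytic manifold $\mathcal M$: for some $\vartheta\in(0,1)$, we have $|f-f_\infty|^\vartheta\le C\|\nabla f\|$ wherever $f$ is close to $f_\infty$.

With $\phi_k=(f_k-f_\infty)^{1-\vartheta}$, concavity and (6), (7) give $s_k^2\le C(\phi_k-\phi_{k+1})s_{k-1}$ for large $k$. Hence $2s_k\le s_{k-1}+C(\phi_k-\phi_{k+1})$, and $\sum s_k<\infty$. The assertion on accumulation points follows because the relation of being a lift is closed.

If $f_\infty=0$, Lemma 2.2 gives $f_k-f_{2k}\ge ckf_{2k}^{3/2}$ for large $k$. So $M_k=k^2f_k$ satisfies $M_{2k}^{3/2}\le CM_k$. It is thus bounded along powers of two, and $f_k=O(k^{-2})$ by monotonicity. By (6) and the Cauchy–Schwarz inequality, $\sum_{j=k}^{2k-1}s_j=O(k^{-1/2})$. Sum over dyadic ranges and use $X_k=T_k+\omega\alpha(X_k)$. □

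We next show that the iteration does not carry a set of positive measure into an exceptional set. Two different arguments are needed.

**LEMMA 3.2.** *Assume (H0), (H2) or (H3), but not (H1). For almost every $X\in\mathcal M$, the matrix $T(X)$ is regular and $D\Phi(X)$ is invertible. Consequently, given a null set in $\mathcal M$, almost every orbit is unique and avoids that set.*

*Proof.* We first find one point with these two properties. By (5), it is enough to find a fixed point at which $T(X)$ is regular and $I-\omega L$ is invertible. Under (H0) take any solution. Under (H2) take $X=\Lambda$, where $L=0$ and $T(X)=\operatorname{diag}(a)$ has distinct entries.

Under (H3) we have $n\ge3$. After a substitution $X\mapsto cX+c'I$, the set $\mathcal M$ consists of the projections of some rank $d\le n/2$. Take $X=I_{d-1}\oplus\ell^{-1}\mathbf 1\mathbf 1^T$ with $\ell=n-d+1\ge3$. Its off-diagonal part has eigenvalues $0$ and $1-1/\ell$ on the range of $X$, and $-1/\ell$ on the kernel. So $X$ is a fixed point and $T(X)$ is regular. If $L\xi=\xi$, then $\xi$ is diagonal and tangent. It then anticommutes with $2X-I$, whose diagonal entries are nonzero, so $\xi=0$.

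If $n=2$, then (H0) holds and $X\mapsto T(X)$ is injective. The domain of $\Phi$ is a circle or a sphere with at most one point removed. It is connected, and analyticity finishes the proof.

For $n\ge3$ we connect the components of the domain through complex matrices. Let $G$ be $SO(n,\mathbb C)$ in the real case and $GL(n,\mathbb C)$ in the complex case. Let $G^0$ be the set of $g\in G$ for which $T(g\Lambda g^{-1})$ has distinct eigenvalues. We claim that $G^0$ is nonempty and that loops in $G^0$ realize every permutation of these eigenvalues.

Let $\mathcal Z=\{z\in\mathbb C^n\setminus\{0\}:z^Tz=0\}$. The group $SO(n,\mathbb C)$ acts transitively on $\mathcal Z$, with connected stabilizer $SO(n-2,\mathbb C)\ltimes\mathbb C^{n-2}$. Let $\sigma_j$ be the elementary symmetric functions of $z_1^2,\dots,z_n^2$, so that $\sigma_1=0$. The matrix $\widehat T(z)=zz^T-\omega\operatorname{diag}(zz^T)$ has characteristic polynomial

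$$\chi(\tau)=\prod_i(\tau+\omega z_i^2)-\sum_iz_i^2\prod_{j\ne i}(\tau+\omega z_j^2)=\tau^n+\sum_{j=2}^nc_j\tau^{n-j},$$

where $c_j=\omega^{j-1}(\omega-j)\sigma_j$. Over $\mathbb C(\sigma_2,\dots,\sigma_n)$ this is the generic polynomial whose roots sum to zero, so its Galois group is $S_n$. The field $\mathbb C(\mathcal Z)$ is a Galois extension of that field, being the splitting field of $\prod(x^2-z_i^2)$. Hence the Galois group of $\chi$ over $\mathbb C(\mathcal Z)$ is a normal subgroup of $S_n$.

The discriminant of a trinomial $\tau^n+c_{n-1}\tau+c_n$ with $c_n\neq0$ vanishes exactly when $c_{n-1}^n/c_n^{n-1}$ equals a certain nonzero constant, and it then vanishes to first order. Choose $z\in\mathcal Z$ for which $\chi$ is such a trinomial with zero discriminant. The number $\sigma_{n-1}^n/\sigma_n^{n-1}$ is a negative multiple of $c_{n-1}^n/c_n^{n-1}$. So $\prod(\tau+z_i^2)=\tau^n+\sigma_{n-1}\tau+\sigma_n$ has distinct nonzero roots, and $\sigma_2,\dots,\sigma_n$ are local coordinates on $\mathcal Z$ at $z$.

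The discriminant of $\chi$ therefore has a simple zero, and is not a square in $\mathbb C(\mathcal Z)$. Our normal subgroup thus contains an odd permutation, and equals $S_n$. The Galois group of a finite cover of complex varieties is its monodromy group [7]. So loops in $\mathcal Z$ realize all permutations of the roots of $\chi$.

Let $R_s$ be the rotation in coordinates $1$ and $n$ through the complex angle $\varphi$, where $s=e^{i\varphi}$. Put $z_0=(1,0,\dots,0,-i)^T$. As $s\to\infty$,

$$\frac{4}{(\lambda_1-\lambda_n)s^2}\,T\big(gR_s\Lambda R_s^{-1}g^{-1}\big)\longrightarrow\widehat T(gz_0),$$

uniformly for $g$ in compact subsets of $SO(n,\mathbb C)$. Since the stabilizer is connected, every loop in $\mathcal Z$ has the form $g(\cdot)z_0$ for a loop $g(\cdot)$. If $\chi$ has distinct roots along it, then for large $s$ the loop $g(\cdot)R_s$ lies in $G^0$ and induces the same permutation. This proves the claim.

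The covering $\widetilde G$ of $G^0$ by orderings of the eigenvalues is therefore a connected complex manifold. On it we have the holomorphic map $\sum\lambda_iQ_i$, where the $Q_i$ are the eigenprojections of $T(g\Lambda g^{-1})$. For unitary $g$ and the increasing ordering, this map equals $\Phi(g\Lambda g^{-1})$. Its complex rank there is the real rank of $D\Phi$, because $G$ is the complexification of its unitary subgroup and the values are Hermitian.

Near the point found at the outset, this rank is $\dim\mathcal M$. So the rank is smaller only on a proper analytic subset of $\widetilde G$. That subset and $G\setminus G^0$ account for only a null set of unitary $g$.

Finally, a map that is a local diffeomorphism almost everywhere pulls null sets back to null sets. The last assertion follows by induction on the number of steps. □

**LEMMA 3.3.** *Assume (H1). Let $O\subset\mathcal T$ be open, let $E\subset\mathcal M$, and suppose that $O\cap P^{-1}(E)$ is null in $\mathcal T$. Then for almost every $X_0$, all $T_k$ are regular and none lies in $O\cap P^{-1}(E)$.*

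*Proof.* If $a$ is constant, we shift by a multiple of $I$ so that $a=0$. The analytic map $X\mapsto T(X)$ from the connected manifold $\mathcal M$ to $\mathcal T$ is a local diffeomorphism at $\Lambda$, and hence almost everywhere. So it suffices to prove the assertion for almost every $T_0\in\mathcal T$.

Here "regular" means that the eigenvalues are distinct. Since $\mathcal T$ contains Jacobi matrices, almost every $T$ is regular. Let $\Psi$ be the map $T_k\mapsto T_{k+1}$.

In an eigenbasis of $T$, the derivative $DP(T)$ annihilates the diagonal entries and multiplies the others by $(\lambda_i-\lambda_j)/(\tau_i-\tau_j)>0$. The derivative $D\Psi(T)$ is its compression to the matrices with zero diagonal. Thus $D\Psi(T)$ is self-adjoint, and its kernel $\mathcal K(T)$ consists of the Hermitian matrices with zero diagonal that commute with $T$. We have

$$\dim\mathcal K(T)=n-\dim\operatorname{span}\{\operatorname{diag}(T^j):0\le j<n\},$$

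so this dimension takes its minimum almost everywhere.

The minimum is $0$ for nonconstant $a$ and $1$ for $a=0$. For $n=2$ this is immediate. For larger $n$, delete an entry $a_i$, keeping $a$ nonconstant if it was so, and take $T=T'\oplus a_i$ with $T'$ generic. The polynomial $\det(T'-a_iI)$ in the off-diagonal entries is nonzero, because its leading part does not vanish at $\mathbf 1\mathbf 1^T-I$. So $T$ is regular and $\mathcal K(T)=\mathcal K(T')\oplus0$, and induction applies. When $a=0$, we always have $T\in\mathcal K(T)$.

For nonconstant $a$, the map $\Psi$ is now a local diffeomorphism almost everywhere, and we are done.

Let $a=0$. Then $P(sT)=P(T)$ for $s>0$. For almost every $T$ the range of $D\Psi(T)$ is $T^\perp$, while

$$\langle\Psi(T),T\rangle=\frac1n\sum_{i<j}(\lambda_i-\lambda_j)(\tau_i-\tau_j)>0 .$$

Hence $(s,T)\mapsto s\Psi(T)$ is a submersion almost everywhere. It follows that $\Psi$ pulls null cones back to null cones. The nonregular matrices form a null cone. The cone generated by $O\cap P^{-1}(E)$ is also null: since $O$ is open and $P^{-1}(E)$ is a cone, it is the union of the positive rational multiples of that set. □

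The two lemmas will be used in the following form. Fix a chart at a fixed point $X_*$. Fix also an open cone $\mathcal C\not\ni0$ in the coordinate space that contains a tangent vector $\xi$ at $X_*$, where $\xi$ has zero diagonal and is an eigenvector of $N$. Call a subset of the chart *thin* if no two of its points differ by an element of $\mathcal C$.

**LEMMA 3.4.** *Assume one of (H0)–(H3), and under (H1) assume that $T(X_*)$ is regular. There is a neighborhood $W$ of $X_*$ such that, for every thin set $E$, the starting points with $X_k\in W$ and $X_{k+1}\in E$ for some $k$ form a null set.*

*Proof.* The closure of a thin set is thin, so let $E$ be closed. Each line parallel to $\xi$ meets $E$ at most once, so $E$ is null. Outside (H1) we apply Lemma 3.2.

Under (H1), $DP(T(X_*))\xi=(I-N)^{-1}\xi$ is a positive multiple of $\xi$. So on a small ball $O\subset\mathcal T$ about $T(X_*)$, the coordinate difference $P(T+s\xi)-P(T)$ lies in $\mathcal C$ for $s>0$. Each line parallel to $\xi$ then meets $O\cap P^{-1}(E)$ at most once. Take $W=\{X:T(X)\in O\}$ and apply Lemma 3.3. □

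**THEOREM 3.5.** *Under any of (H0)–(H3), almost every orbit of (3) is unique and converges to a solution with error $O(k^{-1/2})$.*

*Proof.* Uniqueness follows from Lemmas 3.2 and 3.3. By Lemma 3.1, it remains to show that $f(X_k)\to0$.

*Step 1. Convergent orbits.* Let $X_*$ be a fixed point that is not a solution, with $T(X_*)$ regular under (H1). Use the projection onto its tangent space as a chart. Let $\delta_k$ be the difference of two orbits that stay in a small ball about $X_*$. Write $\delta^u,\delta^c$ for the components in $\mathcal E^u,\mathcal E^c$, and $|\delta|=\max(\|\delta^u\|,\|\delta^c\|)$.

On $\mathcal E^u$ we have $L=0$ and $0\le I-\omega N\le\rho I$ for some $\rho<1$. On $\mathcal E^c$ we have $I-\omega N\ge I$. Hence (5) gives

$$\begin{aligned}\|\delta_k^u\|&\le\rho\|\delta^u_{k+1}\|+\epsilon(|\delta_k|+|\delta_{k+1}|),\\ \|\delta^c_{k+1}\|&\le\|\delta^c_k\|+\epsilon(|\delta_k|+|\delta_{k+1}|),\end{aligned} \tag{8}$$

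where $\epsilon$ tends to zero with the radius of the ball.

Suppose $\|\delta_k^u\|>\|\delta_k^c\|$. The first inequality gives $|\delta_{k+1}|\ge M|\delta_k|$ with $M=(1-\epsilon)/(\rho+\epsilon)>1$. The second then gives $\|\delta^c_{k+1}\|\le((1+\epsilon)/M+\epsilon)|\delta_{k+1}|<|\delta_{k+1}|$ for small $\epsilon$. So the supposition persists and $\delta_k$ is unbounded, which is impossible.

The points from which an orbit stays in the ball therefore form a thin set for the cone $\|\delta^u\|>\|\delta^c\|$. By Theorem 2.1 this cone contains a suitable $\xi$. By Lemma 3.4, $X_*$ has a neighborhood in which almost no orbit eventually stays. Countably many such neighborhoods cover all the points $X_*$ under consideration. So almost no orbit converges to any of them.

*Step 2. Uniqueness of the accumulation point.* Under (H0) the map $X\mapsto T(X)$ is injective, so $X_k$ converges. It also converges whenever $T_\infty$ is regular.

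Under (H2), let $X$ be an accumulation point and let $\tau_i$ be the ordered eigenvalues of $T_\infty$. The diagonal matrix $\alpha(X)=X-T_\infty$ has eigenvalues $\lambda_i-\tau_i$. Let $S$ be the set of positions where it takes a value $c$. Then $|S|=\#\{i:\lambda_i-\tau_i=c\}$. Taking the trace of $T_\infty$ on the corresponding eigenspace gives

$$\sum_{j\in S}a_j=\sum_{\lambda_i-\tau_i=c}\tau_i .$$

So $T_\infty$ determines $S$, and hence $X$.

Under (H3), normalize $\mathcal M$ to consist of projections. Two accumulation points have the same blocks as $T_\infty$, and differ by a scalar on each block. A block of order at least two has spectrum $\{0,1\}$, so there the scalar is zero. If the two points differ, one of them thus has a diagonal entry equal to $1$.

By Weyl's inequality, the eigenvalues of $X_{k+1}-T_k$ are at most the largest diagonal entry of $\alpha(X_k)$. The diagonal part of $X_{k+1}-T_k$ is $\alpha(X_{k+1})$, and $a$ is constant. So the largest diagonal entry of $X_k$ is nonincreasing. For almost every $X_0$ it starts below $1$, and then $X_k$ converges.

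*Step 3. A nonregular limit under (H1).* Let $T_*$ be nonregular, and suppose that the set $\mathcal F$ of fixed points $Y$ with $T(Y)=T_*$ is nonempty. On each block of $T_*$, every $Y\in\mathcal F$ differs from $T_*$ by a scalar. So each block of $T_*$ has distinct eigenvalues. A basis $u_i$ of eigenvectors supported in single blocks then diagonalizes every $Y\in\mathcal F$, and $|\mathcal F|\le n!$.

Let $\mathcal V\neq0$ be the space of Hermitian matrices whose entries in this basis vanish except where $i\ne j$ and $\tau_i=\tau_j$. Such $u_i,u_j$ lie in different blocks, so the elements of $\mathcal V$ have zero diagonal in the standard basis.

Let $O\subset\mathcal T$ be the open ball of radius $r$ about $T_*$. Let $E$ be the Borel set of points whose orbit has only regular $T_k$ and stays within $r$ of $\mathcal F$. For $T_0\in O\cap P^{-1}(E)$ and small $r$, we can write

$$X_{k+1}=e^{K_k}Y_ke^{-K_k},\qquad T_k=e^{K_k}D_ke^{-K_k},\qquad Y_k\in\mathcal F .$$

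In the basis $u_i$, the matrix $K_k=O(r)$ is skew-Hermitian with zero diagonal, and $D_k=T_*+O(r)$ is diagonal.

Take two such orbits with the same $Y_k$. Denote differences by $\delta$, and put $\Delta=\|\delta K_k\|+\|\delta D_k\|$. Then

$$\begin{aligned}\delta T_k&=[\delta K_k,T_*]+\delta D_k+O(r\Delta),\\ \delta T_{k+1}&=[\delta K_k,Y_k]-\operatorname{diag}[\delta K_k,Y_k]+O(r\Delta).\end{aligned}$$

Suppose that the component of $\delta T_k$ in $\mathcal V$ has norm at least $\frac12\|\delta T_k\|$. The main term in the first equation is orthogonal to $\mathcal V$, so $\delta T_k=O(r\Delta)$. Hence $\delta D_k$, and the entries of $\delta K_k$ with $\tau_i\ne\tau_j$, are $O(r\Delta)$. Since $Y_k$ has distinct eigenvalues, $\delta T_{k+1}$ is within $O(r\Delta)$ of an element of $\mathcal V$ of norm at least $c\Delta$. So the supposition persists, and $\|\delta T_{k+1}\|\ge(c'/r)\|\delta T_k\|$.

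Fix a direction in $\mathcal V$. On any line in that direction, the points of $O\cap P^{-1}(E)$ with prescribed $Y_0,\dots,Y_{k-1}$ form a set of diameter at most $2r(r/c')^k$. There are at most $(n!)^k$ such sets. For small $r<c'/n!$, Fubini's theorem shows that $O\cap P^{-1}(E)$ is null. By Lemma 3.3, almost no orbit eventually stays within $r/2$ of $\mathcal F$.

By compactness of the set of fixed points, every orbit whose $T_\infty$ is close enough to $T_*$ does eventually stay there. A countable cover now shows that $T_\infty$ is regular for almost every orbit. Steps 1 and 2 complete the proof. □

## 4. Gradient Flow.

Equation (2) is the gradient descent flow of $f$ for the analytic metric in which a tangent vector $\xi$ has length $\min\{\|K\|:[K,X]=\xi\}$. Its time-one map, which we also denote by $\Phi$, is a diffeomorphism. Since thin sets are null, Lemma 3.4 holds for it with no hypothesis on the data.

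**THEOREM 4.1.** *Almost every trajectory of (2) converges to a solution with error $O(t^{-1/2})$.*

*Proof.* By Łojasiewicz's theorem, every trajectory of an analytic gradient flow on a compact manifold converges; see [11]. Write $\operatorname{ad}_X=[X,\cdot\,]$. The linearization of (2) at an equilibrium is $-\operatorname{ad}_X^2(L-N)$. In the above metric it is self-adjoint, positive on $\mathcal E^u$ and nonpositive on $\mathcal E^c$. Thus (8) holds for $\Phi$ in this metric. Step 1 above shows that almost every limit is a solution.

By Lemma 2.2, $\dot f=-\|[\alpha,X]\|^2\le-cf^{3/2}$ for large $t$. So $f=O(t^{-2})$ and $\int_t^{2t}\|\dot X\|\le C\sqrt{tf(X_t)}=O(t^{-1/2})$. Sum over dyadic ranges. □

## 5. Rate of Convergence.

Near a solution the two methods can be treated together. Put

$$v(X)=-\gamma(\operatorname{ad}_X)\,\alpha(X),\qquad \gamma(0)=0,\qquad \gamma(\pm g)=\frac g{2\theta(g)}\quad(g>0).$$

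For the flow, $\gamma(g)=g^2$ and $\dot X=v(X)$. For the iteration, $\gamma(\operatorname{ad}_X)$ is $\omega$ times the projection onto the tangent space, so $\Phi(X)=X+v(X)+O(\|\alpha\|^2)$.

Fix a solution $X_*$. Its *type* is the list of its blocks together with their spectra. An *edge* is a quadruple $e=(S,\mu,S',\nu)$, where $S\ne S'$ are blocks, $\mu$ and $\nu$ are eigenvalues of the respective blocks, and $\mu<\nu$. With $\Pi_S$ the coordinate projection, set

$$g_e=\nu-\mu,\qquad\theta_e=\theta(g_e)>0,\qquad w_e=\frac{\Pi_S}{|S|}-\frac{\Pi_{S'}}{|S'|}.$$

For a diagonal matrix $b$ that is constant on blocks, $\langle w_e,b\rangle=b_S-b_{S'}$.

Let $y_e$ range over the linear maps from the $\mu$-eigenspace of block $S$ to the $\nu$-eigenspace of block $S'$, extended by zero. For $y=(y_e)$ define

$$K(y)=\sum_e g_e^{-1/2}(y_e-y_e^*),\qquad B(y)=\sum_e\|y_e\|^2w_e .$$

For block-constant $b$ we have

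$$[K,X_*]=-\sum_e g_e^{1/2}(y_e+y_e^*),\qquad [b,K]=-\sum_e g_e^{-1/2}\langle w_e,b\rangle(y_e+y_e^*). \tag{9}$$

Let $\mathcal D$ be the orbit of $X_*$ under block diagonal unitary similarities. For $Y\in\mathcal D$ near $X_*$, write $Y=UX_*U^*$, with $U$ block diagonal, unitary, analytic in $Y$, and equal to $I$ at $X_*$. By (9), the formula

$$X=Ue^{K(y)}X_*e^{-K(y)}U^*$$

makes $(Y,y)$ a system of local coordinates on $\mathcal M$.

Split $\alpha(X)=\beta+p$ orthogonally, with $\beta$ constant on blocks. A block-constant $b$ commutes with $U$ and $X_*$, so $\langle b,\alpha(X)\rangle=\frac12\langle[b,K],[K,X_*]\rangle+O(\|y\|^3)$. By (9),

$$\beta=B(y)+O(\|y\|^3). \tag{10}$$

A diagonal matrix orthogonal to the tangent space of $\mathcal D$ at $X_*$ commutes with $X_*$, and is therefore constant on blocks. So $p$ restricted to $\mathcal D$ is a submersion at $X_*$. Complete it by functions $q(Y)$ to coordinates on $\mathcal D$. Since $\partial p/\partial y=0$ at $y=0$, the triple $z=(p(X),q(Y),y)$ is an analytic chart on $\mathcal M$. We center it at $X_*$ and restrict it to a small product of balls. Nearby solutions of the same type have $p=0$ and $y=0$.

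**LEMMA 5.1.** *In this chart the map $\Phi$, for either method, has the form*

$$\begin{aligned}p^+&=A_1(z)p+R_1(q,y),\\ q^+&=q+A_2(z)p+R_2(q,y),\\ y_e^+&=y_e-\frac{\langle w_e,B(y)\rangle}{2\theta_e}\,y_e+\big(A_3(z)p+R_3(q,y)\big)_e .\end{aligned} \tag{11}$$

*The functions $A_i,R_i$ are analytic, with $\|A_1\|\le\rho<1$, $A_3=O(\|y\|)$ and $R_i=O(\|y\|^4)$.*

*Proof.* First let $p=0$, so that $\alpha=\beta=O(\|y\|^2)$. Since $\gamma(\operatorname{ad}_{X_*})\beta=0$,

$$v=-Ue^K\big(\gamma(\operatorname{ad}_{X_*})(e^{-K}\beta e^K)\big)e^{-K}U^*=-U\big(\gamma(\operatorname{ad}_{X_*})[\beta,K]\big)U^*+O(\|y\|^4).$$

By (9) and (10), this equals $U[K(\dot y),X_*]U^*+O(\|y\|^4)$, where $\dot y_e=-\langle w_e,B(y)\rangle y_e/(2\theta_e)$. So $v$ has coordinates $(0,0,\dot y)+O(\|y\|^4)$. This proves (11) on $p=0$ for the iteration.

For the flow started on $p=0$, Gronwall's inequality shows that the displacement up to time one is $O(\|y\|^3)$. Since $\dot p=O(\|p\|+\|y\|^4)$, it also shows that $p$ stays $O(\|y\|^4)$. Integrating $v$ gives the same formula.

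Taylor's formula in $p$ now yields (11). The set $y=0$, which is $\mathcal D$, is locally invariant under both methods. Hence $A_3=O(\|y\|)$.

Finally, put $\Gamma p=\operatorname{diag}(\gamma(\operatorname{ad}_{X_*})p)$. This operator is self-adjoint and positive definite on the space of the $p$'s, because no nonzero $p$ commutes with $X_*$. For the flow, $A_1(0)=e^{-\Gamma}$. For the iteration, $A_1(0)=I-\Gamma$ and $\Gamma\le\omega I$. In both cases $\|A_1(0)\|<1$, and we shrink the chart. □

From now on we measure vectors $y$ by the norm $|\cdot|$ of the inner product $(y,y')=4\sum\theta_e\langle y_e,y_e'\rangle$. Define

$$V(\eta)=\tfrac12\|B(\eta)\|^2-\sum_e\theta_e\|\eta_e\|^2,\qquad c_e(\eta)=\langle w_e,B(\eta)\rangle-\theta_e .$$

In this inner product $(\nabla V)_e=c_e\eta_e/(2\theta_e)$. Along an orbit we put $\eta_k=\sqrt k\,y_k$.

**LEMMA 5.2.** *Let an orbit converge with error $O(k^{-1/2})$ to a point of the chart with $p=0$, $y=0$. Then $\eta_k$ is bounded, $p_k=O(k^{-2})$, and $B(\eta_k)$ and $k\alpha(X_k)$ have a common limit $b$. This limit lies in a finite set determined by the type. Every accumulation point $\eta$ of $\eta_k$ satisfies*

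$$b=B(\eta),\qquad(\langle w_e,b\rangle-\theta_e)\,\eta_e=0\quad\text{for all }e. \tag{12}$$

*Proof.* We have $y_k=O(k^{-1/2})$. So $\|p_{k+1}\|\le\rho\|p_k\|+O(k^{-2})$, and $p_k=O(k^{-2})$. By (11),

$$\eta_{k+1}=\eta_k-k^{-1}\nabla V(\eta_k)+O(k^{-3/2}).$$

Thus $V(\eta_{k+1})=V(\eta_k)-k^{-1}|\nabla V(\eta_k)|^2+O(k^{-3/2})$, and $\sum k^{-1}|\nabla V(\eta_k)|^2<\infty$.

The increments of $\eta_k$ are $O(1/k)$. If $|\nabla V(\eta_k)|\ge\epsilon$, then $|\nabla V(\eta_j)|\ge\epsilon/2$ for $k\le j\le(1+c\epsilon)k$, which contributes a fixed amount to the series. Hence $\nabla V(\eta_k)\to0$.

At a critical point $\eta$ of $V$, the matrix $B(\eta)$ lies in the span of those $w_e$ with $\eta_e\ne0$, and has inner product $\theta_e$ with each of them. It is therefore determined by the support of $\eta$. So $B(\eta_k)$ has finitely many accumulation points. Its increments tend to zero, so it converges. The assertion about $k\alpha(X_k)$ follows from (10). □

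The next theorem rules out the solutions with unnecessary blocks.

**THEOREM 5.3.** *In the setting of Theorem 1.1, almost every orbit has the following property: the limit $b=\lim k\alpha(X_k)$ satisfies $\langle w_e,b\rangle\ge\theta_e$ for every edge $e$ of $X_\infty$.*

*Proof.* Fix the chart at a solution $X_*$. Fix one of the finitely many possible limits $b$ for which $\mathcal U=\{e:\langle w_e,b\rangle<\theta_e\}$ is nonempty. Superscripts $u$ and $c$ will denote the components in and outside $\mathcal U$.

Given an integer $R$, we shall choose $\epsilon>0$ and then take $k_0$ large. Consider the orbits that, for all $k\ge k_0$, lie in the chart and satisfy

$$|\eta_k|\le R,\qquad\|p_k\|\le Rk^{-2},\qquad\|B(\eta_k)-b\|\le\epsilon,\qquad|\eta_k^u|\le\epsilon .$$

Let $E(R,k_0)$ be the set of their positions at time $k_0$. Constants below depend only on the chart, $b$ and $R$.

Take two such orbits. Denote their differences at time $k$ by $\delta$, and put $\Delta=\|\delta p\|+\|\delta q\|+|\delta\eta|$. The $R_i$ are analytic and vanish to fourth order in $y$. So $\delta R_i=O(k^{-3/2}|\delta y|+k^{-2}\|\delta q\|)=O(k^{-2}\Delta)$. From (11),

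$$\begin{aligned}\|\delta p^+\|&\le\rho\|\delta p\|+O(k^{-2}\Delta),\\ \|\delta q^+\|&\le\|\delta q\|+O(\|\delta p\|+k^{-2}\Delta),\\ \delta\eta^+&=\delta\eta-k^{-1}\delta(\nabla V)+O(\|\delta p\|+k^{-3/2}\Delta).\end{aligned} \tag{13}$$

Let bars denote averages over the two orbits. We have $\delta(c_e\eta_e)=\bar c_e\,\delta\eta_e+\bar\eta_e\,\delta c_e$ and $\delta B=\ell(\delta\eta)$, where $\ell(\zeta)=2\sum\langle\bar\eta_e,\zeta_e\rangle w_e$. Therefore $\delta(\nabla V)=H\,\delta\eta$ exactly, with

$$(H\zeta,\zeta')=2\sum_e\bar c_e\langle\zeta_e,\zeta_e'\rangle+\langle\ell(\zeta),\ell(\zeta')\rangle .$$

Replace $\bar c_e$ by $\langle w_e,b\rangle-\theta_e$, and $\bar\eta^u$ by $0$. This changes $H$ by $O(\epsilon)$. The resulting operator is bounded and self-adjoint, and preserves the splitting into $u$ and $c$ components. It is at most $-\kappa I$ on the first, for some $\kappa>0$ determined by $b$, and is nonnegative on the second.

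Set

$$u_k=|\delta\eta^u|,\qquad s_k=|\delta\eta^c|+\|\delta q\|+M\|\delta p\| .$$

Choose $M\ge1$ so large that $M(1-\rho)\|\delta p\|$ absorbs all the terms $O(\|\delta p\|)$ coming from (13). For small $\epsilon$ and large $k_0$ we obtain

$$u_{k+1}-s_{k+1}\ge u_k-s_k+\frac\kappa ku_k-\frac\kappa{4k}(u_k+s_k)\qquad(k\ge k_0).$$

If $u_k>s_k$, the right side is at least $(1+\kappa/(2k))(u_k-s_k)$. The product of these factors diverges, whereas $u_k\le2R$. Hence $u_{k_0}\le s_{k_0}$. For $k_0\ge M^2$, any two points of $E(R,k_0)$ thus satisfy

$$|\delta y^u|\le|\delta y^c|+\|\delta q\|+\|\delta p\| .$$

So $E(R,k_0)$ is thin for the open cone defined by the opposite strict inequality. This cone does not depend on $R$ or $k_0$. It contains $\xi=[K(y),X_*]$ for every nonzero $y$ supported in $\mathcal U$. Such a $\xi$ has zero diagonal. Moreover $N=0$ at $X_*$, and $T(X_*)=X_*$ is regular.

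Let $W$ be the neighborhood given by Lemma 3.4, chosen inside the chart and valid for all the finitely many $b$. Suppose that an orbit converges with error $O(k^{-1/2})$ to a solution in $W$ of the type of $X_*$, and that its limit $b$ has $\mathcal U\ne\emptyset$. By Lemma 5.2, it has $X_{k_0-1}\in W$ and $X_{k_0}\in E(R,k_0)$ for some $R$ and all large $k_0$. Such orbits start in a countable union of null sets.

There are finitely many types, and the solutions of each type are covered by countably many sets $W$ centered at solutions of that type. Theorems 3.5 and 4.1 finish the proof. □

*Proof of Theorem 1.1.* Take an orbit that satisfies the conclusions of Theorem 3.5 or 4.1 and of Theorem 5.3. We use the chart at $X_*=X_\infty$.

Order the blocks of $X_\infty$ by nonincreasing $b_S$. Since every $\theta_e$ is positive, no edge leads from a later block to an earlier one. Thus every eigenvalue of an earlier block is at most every eigenvalue of a later block.

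The diagonal entries of a block lie between its extreme eigenvalues, and strictly so if its order is at least two. After reordering blocks of order one with equal entries, the blocks are therefore consecutive intervals of indices, each carrying the $\lambda_i$ with the same indices. Equality holds in (1) at the end of each interval.

Conversely, suppose equality holds at $k$. Then the first $k$ coordinate vectors span a subspace that minimizes the trace of the compression of $X_\infty$ among subspaces of dimension $k$. Such a subspace is invariant, so $k$ ends an interval. This proves part 1.

If $m=1$, there are no edges and no variable $y$. By (11), $p_k$ and $q_{k+1}-q_k$ are $O(\rho^k)$. This proves part 2 at integer times.

Let $m>1$. Let $\mathcal Q$ be the set of block-constant diagonal matrices $b'$ with $\langle w_e,b'\rangle\ge\theta_e$ for all $e$. We know that $b\in\mathcal Q$. By (12), every $b'\in\mathcal Q$ satisfies

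$$\langle b,b'-b\rangle=\sum_e\|\eta_e\|^2\big(\langle w_e,b'\rangle-\theta_e\big)\ge0 .$$

So $b$ is the unique point of least norm in $\mathcal Q$.

Both versions of $\theta$ are subadditive on $[0,\infty)$. Given an edge from $J_r$ to $J_s$, choose one eigenvalue in each intermediate block. Subadditivity gives $\theta_e\le d_r+\dots+d_{s-1}$. Hence $\hat b\in\mathcal Q$.

Next, $b_r-b_{r+1}\ge d_r$ for every $r$. If $d_r>0$, this is one of the constraints. If $d_r=0$, then $J_r$ and $J_{r+1}$ are single indices with the same eigenvalue. Exchanging them preserves $\mathcal Q$ and the norm, so $b_r=b_{r+1}$ by uniqueness.

Both $b$ and $\hat b$ have trace zero, and a diagonal matrix $x$ of trace zero satisfies $n\|x\|^2=\sum_{i<j}(x_{ii}-x_{jj})^2$. Therefore $\|b\|\ge\|\hat b\|$, and so $b=\hat b$.

Since $\lambda_1<\lambda_n$, some $d_r$ is positive and $\hat b\ne0$. From $B(\eta_k)\to\hat b$ we get $|y_k|\ge ck^{-1/2}$. This proves part 3 at integer times.

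For the flow and $k\le t\le k+1$, we have $\|X_t-X_k\|=O(\|v(X_k)\|)=O(\|p_k\|+|y_k|^3)$. This is exponentially small when $m=1$, and is $O(k^{-3/2})$ when $m>1$. Both parts therefore extend to real $t$. □

## 6. Examples.

The following examples are consequences of Theorem 1.1, not numerical experiments.

EXAMPLE 1. Let $\lambda=(0,1,3,7)$ and $a=(\frac12,\frac12,5,5)$. Then $J_1=\{1,2\}$ and $J_2=\{3,4\}$. For almost every start, the flow and the undamped iteration satisfy, respectively,

$$t\,\alpha(X_t)\to\tfrac18\operatorname{diag}(1,1,-1,-1),\qquad k\,\alpha(X_k)\to\tfrac74\operatorname{diag}(1,1,-1,-1).$$

The flow is governed by the smallest gap between the two groups of eigenvalues, $3-1$. The iteration is governed by the largest, $7-0$.

EXAMPLE 2. Let $\lambda=(-3,-1,1,3)$ and $a=(-1,0,0,1)$. The majorization is strict, so almost every trajectory converges exponentially. Now start the flow at a direct sum with eigenvalues $\pm1$ on the indices $\{1,4\}$ and $\pm3$ on $\{2,3\}$. The two parts evolve independently, and the first has equality in (1). Almost every start of this special form converges to a solution at the rate $t^{-1/2}$ only. So part 2 does not follow merely from convergence to a solution.

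EXAMPLE 3. Let $\mathcal M$ consist of the projections of rank $d$, where $0<d<n$, and let $a_i=d/n$. Then (H3) holds and $m=1$. From almost every start, undamped lift and projection converges at least linearly to the Gram matrix of an equal-norm Parseval frame. This is so even when $\gcd(n,d)>1$, although direct sums then give solutions at which $\mathcal M$ and $\mathcal T$ are not transversal in the space of matrices of trace $d$.

## 7. Conclusion.

For the gradient flow and the damped iteration with any feasible data, and for the undamped iteration under (H1), (H2) or (H3), almost every trajectory converges to a solution. The equalities in the majorization decide its block structure and whether the convergence is exponential. When it is not exponential, formula (4) gives the leading term of the residual.

Two matters are not settled here. Our estimates are asymptotic, and give no bound on the time spent near saddle points. Also, the undamped iteration with repeated eigenvalues remains open when both (H2) and (H3) fail. In that case we have not excluded orbits that alternate among several lifts of the same limit $T_\infty$.
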